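# A SHORT PROOF OF THE DEMPE–LOHSE THEOREM ON IRRELEVANT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Lohse [3] showed that a global optimum of a bilevel program stays locally optimal when a continuous constraint, inactive at that point, is added to the lower level. Their hypothesis is inner semicontinuity of the original solution set mapping at the point. We give a short direct proof, which needs only a local optimum to start from. Inner semicontinuity has its usual meaning here. If it is tested only at parameters where the lower level is solvable, as in the wording of [3], a solvability assumption left tacit there is needed. We also shorten the proof of their theorem on adding a variable to a linear lower level whose costs are set by the leader. This requires one optimal basis that strictly prices out the variable, and local optimality for the leader over the old optimal face.

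## 1. Introduction

In a bilevel program a leader chooses a vector $x$, and a follower replies with a point of

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y): g(x,y)\le 0\}, \tag{1.1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$. Given $X\subseteq\mathbb R^n$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$, the leader solves

$$\min_{x,y}\{F(x,y): x\in X,\ y\in\Psi(x)\}. \tag{1.2}$$

See [2] for the general theory. We make no standing assumption of continuity or convexity on these data.

An additional constraint for the follower can create new optimal replies, and thus new feasible points for the leader. Macal and Hurter [5] observed that a global optimum may be lost in this way even if it satisfies the constraint strictly. Related difficulties in presolving are studied by Kleinert, Manns, Schmidt and Weninger [4]. The main theorem of Dempe and Lohse [3, Theorem 2.2] states that local optimality survives if $\Psi$ is inner semicontinuous at the optimum and the added inactive constraint is continuous.

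Their proof is the only one we know. It assumes a sequence of improving points, pairs it with a sequence of old replies, writes the old and new solution sets as level sets, and compares the minima of $F$ over them to reach a contradiction. We keep their key observation, that inner semicontinuity supplies old replies satisfying the new constraint. The rest is replaced by a textbook fact about relaxations: a constraint that spares one minimizer creates no new minimizer. The original proof is already short, so the gain here is economy rather than a new mechanism.

More is saved in their theorem on an added variable [3, Theorem 3.4]. Its proof calls on a facial description of the graph of the solution set mapping, upper semicontinuity, the representation of faces as optimal sets, and parametric linear programming. We use two elementary lemmas, each proved in a few lines.

Section 2 contains the proof of the main theorem and settles the point about the definition mentioned in the abstract. Section 3 treats added variables. None of the proofs relies on a cited result.

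## 2. Irrelevant constraints

We use the following standard notion; see, for example, [1, Section 3.1].

**Definition 2.1.** Let $y^0\in\Psi(x^0)$ and $D\subseteq\mathbb R^n$. We call $\Psi$ *inner semicontinuous at $(x^0,y^0)$ relative to $D$* if, whenever $x^k\to x^0$ with $x^k\in D$, there are points $z^k\to y^0$ with $z^k\in\Psi(x^k)$ for all large $k$. For $D=\mathbb R^n$ we omit the words "relative to $D$".

Adding the constraint $h(x,y)\le0$ to the lower level turns (1.2) into

$$\min_{x,y}\{F(x,y): x\in X,\ y\in\Psi^1(x)\}, \tag{2.1}$$

where

$$\Psi^1(x):=\operatorname*{Argmin}_y\{f(x,y): g(x,y)\le0,\ h(x,y)\le 0\}.$$

**Theorem 2.2** (Dempe and Lohse [3], for global solutions). *Suppose that $(x^0,y^0)$ solves (1.2) globally, or just locally, and that $\Psi$ is inner semicontinuous there. If $h:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuous and $h(x^0,y^0)<0$, then $(x^0,y^0)$ solves (2.1) locally.*

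*Proof.* Let $W$ be the set of all $x$ such that $h(x,z)\le0$ for some $z\in\Psi(x)$. It is a neighborhood of $x^0$: if $x^k\to x^0$, inner semicontinuity gives $z^k\in\Psi(x^k)$ with $h(x^k,z^k)\to h(x^0,y^0)<0$, so $x^k\in W$ for large $k$.

For $x\in W$ the new constraint leaves the follower's optimal value unchanged, because $z$ still attains it. Hence

$$\Psi^1(x)=\{y\in\Psi(x): h(x,y)\le0\}\qquad\text{for all }x\in W. \tag{2.2}$$

Within $W\times\mathbb R^m$, the feasible set of (2.1) is therefore a subset of that of (1.2), and it contains $(x^0,y^0)$. So this point remains locally optimal. □

The proof uses $F$ only through the fact that a local minimizer over a set is a local minimizer over every subset containing it. If $(x^0,y^0)$ was globally optimal, (2.2) also shows that it is optimal among all feasible points of (2.1) with $x\in W$, however far $y$ is from $y^0$.

The definition printed in [3] asks for inner semicontinuity only relative to $\operatorname{dom}\Psi:=\{x:\Psi(x)\ne\emptyset\}$. This agrees with the usual notion when (1.1) is solvable for all $x$ near $x^0$. The proof in [3] takes solvability for granted at the nearby feasible points of (2.1), that is,

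$$\Psi(x)\neq\emptyset\quad\text{for every feasible point $(x,y)$ of (2.1) near }(x^0,y^0). \tag{2.3}$$

Our argument covers this version too.

**Corollary 2.3.** *If (2.3) holds, then inner semicontinuity relative to $\operatorname{dom}\Psi$ suffices in Theorem 2.2.*

*Proof.* The first paragraph of the proof above shows that $W$ contains all points of $\operatorname{dom}\Psi$ near $x^0$. By (2.3), every feasible point $(x,y)$ of (2.1) near $(x^0,y^0)$ has $x\in W$. Now apply (2.2) as before. □

No weaker condition can replace (2.3) if $F$ is to be arbitrary. Indeed, suppose that $(x^0,y^0)$ is feasible for (1.2) and that (2.3) fails. Put $F(x,y)=0$ for $x\in\operatorname{dom}\Psi$ and $F(x,y)=-1$ otherwise. Then $(x^0,y^0)$ solves (1.2) globally but does not solve (2.1) locally.

With the printed definition and without (2.3), the statement is false even for polynomial data.

**Example 2.4.** Let $n=m=1$, $X=\mathbb R$, $g\equiv-1$, and

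$$f(x,y)=y^2(1+xy),\qquad F(x,y)=x,\qquad h(x,y)=y^2-1.$$

Then $\Psi(0)=\{0\}$. For $x\neq0$ the cubic $f(x,\cdot)$ is unbounded below, so $\Psi(x)=\emptyset$. Thus $(0,0)$ is the only feasible point of (1.2), $\Psi$ is inner semicontinuous there relative to $\operatorname{dom}\Psi=\{0\}$, and $h(0,0)<0$.

For $|x|<1$ we have $1+xy>0$ whenever $|y|\le1$, so $\Psi^1(x)=\{0\}$. The points $(x,0)$ with $-1<x<0$ show that $(0,0)$ is not locally optimal for (2.1).

## 3. Irrelevant variables

**3.1. Two facts about linear programs.** Both lemmas below are classical. The first is the pricing test of the simplex method. The second is used without proof in [3]. Our argument for it expresses, in terms of zero components, the familiar fact that a polyhedron has finitely many normal cones.

Consider a linear program and its extension by a variable $t$ with column $a$ and cost $s$:

$$\Psi_L(x):=\operatorname*{Argmin}_y\{x^\top y: Ay=b,\ y\ge0\}, \tag{3.1}$$

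$$\Psi_{NL}(x,s):=\operatorname*{Argmin}_{y,t}\{x^\top y+st: Ay+at=b,\ y\ge0,\ t\ge0\}. \tag{3.2}$$

An *optimal basis at $x$* is an invertible matrix $B$, formed from columns of $A$, such that $B^{-1}b\ge0$ and $x_B^\top B^{-1}A\le x^\top$. Here $x_B$ consists of the costs of those columns.

**Lemma 3.1.** *If $B$ is an optimal basis at $x^0$ and $(x^0_B)^\top B^{-1}a<0$, then $\Psi_{NL}(x^0,0)=\Psi_L(x^0)\times\{0\}$.*

*Proof.* Put $u^\top:=(x_B^0)^\top B^{-1}$ and $\delta:=-u^\top a>0$. Every feasible point $(y,t)$ of (3.2) satisfies

$$(x^0)^\top y\ \ge\ u^\top Ay\ =\ u^\top b+\delta t.$$

The basic solution belonging to $B$, with $t=0$, has cost $u^\top b$. So both programs have optimal value $u^\top b$, and this value is attained only with $t=0$. □

**Lemma 3.2.** *Let $P=\{z\ge0: Mz=b\}$ for a matrix $M$, and let $S(c)$ be the set of minimizers of $c^\top z$ over $P$. For every $c^0$ we have $S(c)\subseteq S(c^0)$ for all $c$ near $c^0$.*

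*Proof.* Otherwise there are $c^k\to c^0$ and $z^k\in S(c^k)\setminus S(c^0)$ for $k\ge1$. After passing to a subsequence, all $z^k$ have the same zero components. For each $k$ we then have $z^k+\varepsilon(z^k-z^1)\in P$ for small $\varepsilon>0$. Optimality of $z^k$ gives

$$(c^k)^\top z^1\le (c^k)^\top z^k\le (c^k)^\top z\qquad\text{for all }z\in P.$$

Letting $k\to\infty$ in the outer terms yields $z^1\in S(c^0)$, a contradiction. □

**3.2. Lower level costs chosen by the leader.** Let $\widetilde X\subseteq\mathbb R^{n+1}$ and $\widetilde F:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathbb R$ be arbitrary. With the new variable, the leader's problem is

$$\min_{x,s,y,t}\{\widetilde F(x,s,y,t): (x,s)\in\widetilde X,\ (y,t)\in\Psi_{NL}(x,s)\}. \tag{3.3}$$

**Theorem 3.3.** *Suppose that $(x_B^0)^\top B^{-1}a<0$ for some optimal basis $B$ at $x^0$, and that $(x^0,0,y^0)$ is a local solution of*

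$$\min_{x,s,y}\{\widetilde F(x,s,y,0): (x,s)\in\widetilde X,\ y\in\Psi_L(x^0)\}. \tag{3.4}$$

*Then $(x^0,0,y^0,0)$ is a local solution of (3.3).*

*Proof.* Lemma 3.2 with $M=(A\ \ a)$ and Lemma 3.1 give

$$\Psi_{NL}(x,s)\subseteq\Psi_{NL}(x^0,0)=\Psi_L(x^0)\times\{0\}$$

for all $(x,s)$ near $(x^0,0)$. By the equality, $(x^0,0,y^0,0)$ is feasible for (3.3). By the inclusion, every nearby feasible point has the form $(x,s,y,0)$ with $(x,s,y)$ feasible for (3.4). Local optimality in (3.4) finishes the proof. □

**Remark 3.4.** Theorem 3.3 contains [3, Theorem 3.4], read with two conventions. First, $y^0$ is the basic solution of some optimal basis, as in the discussion preceding that theorem. Second, the local solution of (3.4), recorded there only through its leader's part $(x^0,0)$, has follower's part $y^0$.

The further hypotheses of [3] are not needed. These are concavity of the objectives, polyhedrality of the leader's constraint sets, global optimality before the variable is added, and the strict inequality for every optimal basis of $y^0$ instead of one.
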